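# The Worst Message in Probabilistic Amplitude Shaping: Maximal Error Probability of Random Linear Sign-Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic amplitude shaping (PAS), every sequence of the shaping set is used and a linear code supplies the parity signs. Poorly protected messages therefore cannot be expurgated. We ask how reliable the worst message is when the code is drawn at random and the channel is discrete, memoryless, and sign-symmetric. If distinct inputs have distinct output laws, symbol-metric decoding attains the known sign-coding rates for all messages simultaneously. For constant-composition shaping, positive channels, and positive metrics without proportional rows, we determine the exact exponent of the maximal error probability. It is the smaller of the average exponent and a pair exponent. When the average exponent is positive and strictly smaller, all messages have the same error probability up to a factor $1+o(1)$, provided that the amplitudes are nonuniform or a positive fraction of the signs carries data. Finally, we give a channel and a rate below the bit-metric decoding rate at which every long linear sign-code has a message that this decoder never recovers, although nonlinear sign-codes protect all messages.

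## I. Introduction

Probabilistic amplitude shaping (PAS) [2] places a shaper in front of a systematic binary encoder. The shaper selects the amplitudes, and the encoder appends parity bits that are sent as signs. Gültekin, Alvarado, and Willems [1] formalized this structure as *sign-coding*. Their amplitude sequences are uncoded and range over an entire $\mathcal B$-typical set, and a fraction $\gamma$ of the signs carries data. They showed that the rate $H(A)+\gamma$ is achievable if it does not exceed $I(X;Y)$. They also observed that a random linear code suffices, since the proof needs only pairwise independence.

The two error events in [1] are treated differently. By $\mathcal B$-typicality, an atypical output is unlikely for *each* amplitude sequence. Confusion with another message is shown to be unlikely only *on average*. Ordinarily, one would now discard the worse half of the messages. In sign-coding this is not possible, because the shaping set would then be coded and would depend on the parity-check matrix.

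Linearity does not equalize the messages either. In amplitude shift keying (ASK), the sign of a small amplitude is much less reliable than that of a large one. Since every arrangement of the amplitudes is a message, some message places its weak symbols exactly where the code offers the least protection. In this work, we determine how reliable that message is.

Section II reviews the literature and states our contribution. Section III contains the channel model and two lemmas on random linear codes. Section IV describes the coding experiment, Section V presents the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work and Our Contribution

### A. Notation

Sequences of $n$ symbols are underlined. Logarithms are binary, $h(\cdot)$ is the binary entropy function, and $[t]^+=\max\{t,0\}$. The symbol $\doteq$ denotes equality up to a factor $2^{o(n)}$. The weight of a sequence is its number of nonzero symbols. A *shell* is a conditional type class of output sequences given an amplitude sequence. "With high probability" (w.h.p.) means with probability tending to one over the choice of the code.

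### B. Probabilistic Amplitude Shaping: Average Error Probability

Achievable rates and error exponents of PAS were derived in [3], [4], and by typicality in [1]. Merhav and Böcherer [5] studied shaped subcodes that are decoded over the full linear code. These works bound the error probability averaged over messages.

### C. Typical Codes and Maximal Error Probability

Exponents of typical codes were found by Barg and Forney [6] and by Merhav [7], and their concentration was studied in [8]. These results also average over messages. The entropy constraint on codeword differences that appears below goes back to Csiszár's work on linear codes [9].

The closest result on individual messages that we know is due to Cocco, Guillén i Fàbregas, and Font-Segura [10]. They show that, in pairwise independent ensembles, it suffices to expurgate an arbitrarily small fraction of the codewords. That fraction may still contain exponentially many messages. Exact equality of all error probabilities is known for geometrically uniform codes [11], but shaped ASK codes are generally not of this kind.

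### D. Our Contribution

We remove no messages. Under the assumptions given with each theorem, we obtain:

- the rates of [1] with symbol-metric decoding (SMD) under maximal error (Theorem 1);
- the exact exponent of the worst message (Theorem 2);
- a condition under which all messages have asymptotically equal error probabilities (Theorem 3);
- a separation between linear and nonlinear sign-codes under bit-metric decoding (BMD) (Theorem 4).

Theorem 3 is the main result. It needs two-sided concentration that survives a union bound over all amplitude sequences.

We borrow three tools. Lemma 1 adapts the linear-independence argument of Zyablov and Pinsker [12]. Lemma 2 uses the hypercontractive inequality for linear maps of Ellis, Kindler, and Lifshitz [13], as extended in [14]. The nonlinear codes come from Lovász's switching argument, whose use in coding is due to Csiszár and Körner [15].

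## III. Preliminaries

### A. Sign-Symmetric Channels

We identify an input with its label $x=(a,s)\in\mathcal X=\mathbb F_2^m\times\mathbb F_2$, where $m\ge1$, $a$ is the amplitude, and $s$ is the sign. The amplitude labeling is arbitrary. We write $a$ also for the input $(a,0)$, and $\sigma=(0,1)$ for the sign flip.

The channel $W$ is memoryless, and its finite output alphabet carries an involution $y\mapsto-y$. The decoding metric $q\ge0$ is multiplicative over symbols. Throughout, we assume
$$W(-y|x+\sigma)=W(y|x),\qquad q(x+\sigma,-y)=q(x,y).\tag{1}$$
ASK over a symmetrically quantized Gaussian channel is an example. Quantities such as $H(X|Y)$ refer to an amplitude $A\sim P$ and an independent uniform sign.

### B. Random Lists and Random Kernels

Let $\mathsf M$ be a uniformly random binary $n_2\times N$ matrix, and let $L\subseteq\mathbb F_2^N$ be a random set independent of $\mathsf M$. Define
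$$f(\mathsf M)=\Pr\nolimits_L\{L\cap\ker\mathsf M\neq\emptyset\}.$$

**Lemma 1 (Upper tail).** Let $\mu=2^{-n_2}\mathbb E|L|$ and $\tau=\max_v\Pr\{v\in L\}$. For every integer $k\ge1$ and every $t>1$,
$$\Pr\{f(\mathsf M)>t(\mu+2^k\tau)\}\le t^{-k}.$$

For a two-sided estimate, let $L$ have constant size $\ell\ge1$. Put $\lambda=2^{-n_2}\ell$ and $\hat L(u)=\sum_{c\in L}(-1)^{u\cdot c}$. Given $L$, let $c_1,c_2,c_3$ be independent and uniform on $L$.

**Lemma 2 (Poisson law).** Let $0<\xi\le1$, and let $\mathcal E,\mathcal D\subseteq\mathbb F_2^N$ be fixed sets containing $0$. Suppose that:

- $P_1$: $\Pr\{v\in L\}\le\xi\lambda$ for all $v$.
- $P_2$: $|\mathcal E|\le\xi\ell$, and $\Pr\{c_1+v\in L\}\le\xi$ for all $v\notin\mathcal E$.
- $P_3$: $\Pr\{c_1+c_2+c_3\in L\}\le\xi^2$.
- $P_4$: $|\mathcal D|\le\xi^22^{N-n_2}$, and $\mathbb E|\hat L(u)|\le\xi\ell$ for all $u\notin\mathcal D$.

Call $\mathsf M$ *regular* if $\ker\mathsf M\cap\mathcal E=\{0\}$ and $z\mathsf M\notin\mathcal D$ for every row vector $z\ne0$. Then, for all $\theta>0$ and $k\ge1$,
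$$\Pr\left\{\mathsf M\text{ is regular and }\left|\frac{f(\mathsf M)}{1-e^{-\lambda}}-1\right|>\theta\right\}=O(\xi^k),$$
where the constant depends only on $\theta$ and $k$.

Both lemmas are proved in Appendix A.

## IV. Random Linear Sign-Coding Experiment

### A. Setup

**Definition 1 (Sign-code [1]).** A message consists of an amplitude sequence from a shaping set $\mathcal T$ and $n-n_2$ signs. A *sign-code* assigns the remaining $n_2$ signs to each message. It is *linear* if these signs are obtained by multiplying the amplitude bits and data signs by a binary matrix $\mathsf G$.

We let $n_2/n\to r=1-\gamma\in(0,1]$ and put $N=(m+1)n$. The words of a linear sign-code are those words of $\mathcal C=\ker[\mathsf G\,|\,\mathsf I]\subseteq\mathbb F_2^N$ whose amplitude sequences lie in $\mathcal T$. In a *random* linear sign-code, $\mathsf G$ is uniform, as in [1, Remark 1].

### B. Shaping Layer

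The $\mathcal B$-typical set of [1] contains the weakly $\varepsilon$-typical sequences $\underline a$ for which $(\underline a,\underline S,\underline Y)$ is jointly $\varepsilon$-typical with conditional probability at least $1-\varepsilon$. For large $n$, it has at least $(1-\varepsilon)2^{n(H(A)-\varepsilon)}$ elements [1, Lemma 1].

In *constant-composition shaping*, $\mathcal T$ is the class of a type $P_n\to P$, where $P$ has full support. The rate then tends to $H(A)+\gamma$. Note that $H(A)+\gamma<I(X;Y)$ is equivalent to $r>H(X|Y)$.

### C. Decoding Rules

The *typicality decoder* of [1] looks for the unique message whose word is jointly typical with the output. In all other cases, the decoder maximizes $q$ over the words of the sign-code, and ties count as errors. Maximum-likelihood (ML) decoding has $q=W$. BMD has $q(x,y)=p(y|s)\prod_jp(y|b_j)$, where $b_1,\dots,b_m$ are the amplitude bits.

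Define the list of harmful differences
$$L(\underline a,\underline y)=\{\underline c\ne0:\ \underline a+\underline c\text{ has its amplitudes in }\mathcal T,\ q(\underline a+\underline c,\underline y)\ge q(\underline a,\underline y)\}.$$
By (1), we may negate the output wherever the transmitted sign bit is one. Hence every message of a linear sign-code with amplitudes $\underline a$ has error probability
$$P_e(\underline a)=\Pr\{\mathcal C\cap L(\underline a,\underline Y)\ne\emptyset\},\qquad\underline Y\sim W^n(\cdot|\underline a).\tag{2}$$
Let $P_{\rm av}$ and $P_{\max}$ be the average and the maximum of (2) over $\mathcal T$. We also define
$$\lambda(\underline a,\underline y)=2^{-n_2}|L(\underline a,\underline y)|,\qquad {\rm RCU}_K(\underline a)=\mathbb E\min\{1,K\lambda(\underline a,\underline Y)\}.$$
For $K=1$, this is the random-coding union bound [16] on the ensemble average of (2).

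## V. Maximal Error Probability of Sign-Coding

The results of this section are proved in Appendix B.

### A. Achievable Rates with Symbol-Metric Decoding

**Theorem 1 (No expurgation).** Let the rows $W(\cdot|x)$ be distinct, and consider a random linear sign-code.

1. There are $K,\kappa>0$, depending only on $W$ and $r$, such that for any given sequence of shaping sets and ML decoding, w.h.p.
$$P_e(\underline a)\le{\rm RCU}_K(\underline a)+2^{-\kappa n}\quad\text{for all }\underline a\in\mathcal T.$$
2. Let $H(A)+\gamma<I(X;Y)$, and let $\varepsilon>0$ be small enough. With $\mathcal B$-typical shaping and typicality decoding, w.h.p. every message has error probability at most $2\varepsilon$.

The first part says that, apart from the term $2^{-\kappa n}$, a constant number $\log K$ of parity signs converts the ensemble bound into a bound for every message. The second part extends [1, Theorems 1 and 2] to maximal error without changing the shaper or the decoder.

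### B. The Exponent of the Worst Message

**Assumption R.** The shaping has constant composition, $W>0$, $q>0$, and no two rows $q(x,\cdot)$ are proportional.

For a distribution $Q$ of $(A,C,Y)$ with $C\in\mathcal X$, let $X'=A+C$, and let $A'$ be the amplitude of $X'$. Define
$$\mathcal Q=\{Q:\ A\sim P,\ A'\sim P,\ \mathbb E\log q(X',Y)\ge\mathbb E\log q(A,Y)\}.$$
With $D(Q)=D(Q_{Y|A}\|W|Q_A)$, put
$$e_{\rm av}(Q)=D(Q)+[r-H(C|A,Y)]^+,\qquad e_{\rm pair}(Q)=D(Q)+I(C;Y|A).$$
Let $E_{\rm av}$ and $E_{\rm pair}$ be the minima of these functions over $\{Q\in\mathcal Q:H(C)\ge r\}$.

**Theorem 2 (Exact exponents).** Under Assumption R, a random linear sign-code satisfies, in probability,
$$-\tfrac1n\log P_{\rm av}\to E_{\rm av},\qquad-\tfrac1n\log P_{\max}\to\min\{E_{\rm av},E_{\rm pair}\}.$$

The exponent $E_{\rm pair}$ describes a message whose amplitudes are aligned with a single codeword of $\mathcal C$. By Theorem 2, aligning them with many codewords at once causes no further loss in the exponent.

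### C. Equal Protection of All Messages

For constant-composition shaping, the number
$$\pi_n=\mathbb E\big[1-e^{-\lambda(\underline a,\underline Y)}\big]$$
depends neither on $\underline a\in\mathcal T$ nor on the code.

**Theorem 3 (Uniform error probability).** Let Assumption R hold, let $H(A)+r<m+1$, and suppose that $0<E_{\rm av}<E_{\rm pair}$. Then a random linear sign-code satisfies, in probability,
$$\max_{\underline a\in\mathcal T}\left|\frac{P_e(\underline a)}{\pi_n}-1\right|\to0.$$

The condition $H(A)+r<m+1$ excludes only uniform amplitudes with $\gamma=0$. If instead $E_{\rm pair}<E_{\rm av}$, Theorem 2 shows that $P_{\max}/P_{\rm av}$ grows exponentially.

To locate these two regimes, let $d_B(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}$. Let $r_0$ be the value of $H(C)$ at the minimizer of $\mathbb E\,d_B(A,X')-H(C|A)$ over the laws of $(A,C)$ with $A,A'\sim P$.

**Corollary 1 (ML decoding).** Let Assumption R hold with $q=W$.

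1. If $H(X|Y)<1$, there is an $r_1\in(H(X|Y),1]$ such that Theorem 3 applies whenever $H(X|Y)<r<r_1$.
2. If $d_B(a,a+\sigma)$ is not constant in $a$, then $E_{\rm pair}<E_{\rm av}$ whenever $r_0\le r\le1$.

**Example 1.** Consider ASK in Gaussian noise of unit variance. As the symmetric quantizer is refined, $d_B$ tends to $(\log e)/8$ times the squared Euclidean distance. Thus $d_B(a,a+\sigma)$ is not constant for a fine quantizer. Comparison with $C=0$ shows that the minimizer defining $r_0$ has
$$\Pr\{C\ne0\}\le\frac{m+1}{\min_{x\ne x'}d_B(x,x')}.$$
At high signal-to-noise ratio with fine quantization, $r_0$ and $H(X|Y)$ are therefore both below one, and both regimes occur. Just below the mutual information, all messages are asymptotically equally reliable. With enough additional parity signs, the worst message is exponentially less reliable than the average one.

### D. Sign-Coding with Bit-Metric Decoding

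Let $R_{\rm BMD}=H(X)-H(S|Y)-\sum_jH(B_j|Y)$. Under the average criterion, linear sign-codes achieve $H(A)+\gamma$ whenever it is below $R_{\rm BMD}$ [1].

**Theorem 4 (Linear versus nonlinear sign-codes).** Consider constant-composition shaping.

1. For all $W$ and $q$ satisfying (1) and every $n$, there is a sign-code, not necessarily linear, in which every message has error probability at most ${\rm RCU}_2$. With BMD, this bound tends to zero if $H(A)+\gamma<R_{\rm BMD}$.
2. There are an eight-input channel with distinct rows, a distribution $P$, and a $\gamma$ with $H(A)+\gamma<R_{\rm BMD}$ such that, for large $n$, every linear sign-code has $P_{\max}=1$ under BMD.

The channel in the second part is constructed for the purpose. We do not claim such a loss for Gray-labeled ASK.

## VI. Conclusions

We studied the worst message of a sign-code, which cannot be removed by expurgation. On sign-symmetric channels with distinct rows, random linear sign-codes lose no rate with SMD. Under the assumptions of Theorems 2 and 3, the comparison of two exponents decides whether all messages are asymptotically equally reliable or some are exponentially worse than average. With BMD, linearity itself can reduce the achievable rate. The boundary case $E_{\rm av}=E_{\rm pair}$ and efficiently decodable linear codes with the same guarantees remain open.

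## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $L_1,\dots,L_k$ be independent copies of $L$. Then
$$\mathbb Ef^k\le\mathbb E\sum_{c_1\in L_1,\dots,c_k\in L_k}2^{-n_2\operatorname{rank}(c_1,\dots,c_k)}\le(\mu+2^k\tau)^k.$$
The first step is the union bound. For the second, fix $c_1,\dots,c_{j-1}$ and average over $L_j$. The words outside their span contribute a factor of at most $\mu$, and those inside contribute at most $2^k\tau$. Markov's inequality completes the proof. ∎

### B. Proof of Lemma 2

A *restriction of order at most $t$* is a nonempty set $\mathcal R$ of matrices obtained by prescribing $\mathsf Mv$ for $v\in V_0$ and $z\mathsf M$ for $z\in U_0$. Here, $V_0$ and $U_0$ are subspaces with $\dim V_0+\dim U_0\le t$. Linear combinations of indicators of restrictions of order at most $d$ have *degree at most $d$* in the sense of [13]. We use the following result.

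**Hypercontractivity [14, Theorem 1.13].** Let $F$ have degree at most $d$, and let $\mathbb E[F^2|\mathcal R]\le\delta$ for all restrictions of order at most $d$. If $k\ge2$ is a power of two, then
$$\mathbb E|F|^k\le2^{200d^2k^2}\,\mathbb E[F^2]\,\delta^{k/2-1}\le2^{200d^2k^2}\delta^{k/2}.\tag{3}$$

*Step 1: Test functions.* Call a tuple *separated* if no sum of two of its entries lies in $\mathcal E$. Let $Z_j$ count the separated ordered $j$-tuples in $L\cap\ker\mathsf M$, with $Z_0=1$. Define
$$\Lambda=2^{-n_2}\sum_z\hat L(z\mathsf M)\,\mathbb 1[z\mathsf M\in\mathcal D],\qquad F_d(\mathsf M)=\mathbb E_L\sum_{j=0}^d\binom dj(-\Lambda)^{d-j}Z_j.$$
For regular $\mathsf M$, we have $\Lambda=\lambda$, and $Z_j$ is the $j$th falling factorial of $Z_1$. Separation and the use of $\Lambda$ keep $F_d$ small even under restrictions that violate regularity.

Put $b_j=\lambda(1+\lambda)^{j-1}$. Fix $d\ge1$ and a restriction $\mathcal R$ of order at most $t$. In Steps 2–4, constants depend only on $d$ and $t$.

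*Step 2: Counting tuples.* Under $\mathcal R$, the subspace $V_1=\{c:z\mathsf Mc=0\text{ for all }z\in U_0\}$ is fixed. Put $\varrho=2^{\dim U_0-n_2}$ and
$$\nu=\varrho\,|L\cap V_1|=2^{-n_2}\sum_{z\in U_0}\hat L(z\mathsf M)\le2^t\lambda.$$
In this step, rank and dependence are taken modulo $V_0$. An independent $j$-tuple lies in the kernel with conditional probability $\varrho^j$ if it lies in $V_1$, and with probability zero otherwise. For any tuple, the probability is at most $\varrho^{\rm rank}$, which we call its *mass*.

Appending an entry from $L$ multiplies the total mass of a family of $j$-tuples by at most $\varrho\ell+2^{t+j}=O(1+\lambda)$. Hence, for each $L$,
$$\mathbb E[Z_j^2|\mathcal R]=O\big((1+\lambda)^{2j}\big).\tag{4}$$
We claim that, for $1\le j\le d$,
$$\mathbb E_L\big|\,\mathbb E[Z_j|\mathcal R]-\nu^j\big|=O(\xi b_j).\tag{5}$$

Separated independent tuples contribute equally to the two terms. Tuples that are not separated contribute only to $\nu^j$, and at most $j^2|\mathcal E|\ell^{j-1}\varrho^j=O(\xi\lambda^j)$.

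Each remaining tuple contains a minimal dependent subtuple, of some length $i$, with rank $i-1$ and sum $v\in V_0$. For fixed $v$, the expected mass of such subtuples is bounded as follows.

- For $i=1$, it is at most $\xi\lambda$ by $P_1$.
- For $i=2$, separation gives $v\notin\mathcal E$, so it is at most $\varrho\ell\xi$ by $P_2$.
- For $i\ge3$, fix all but three entries. By Cauchy–Schwarz, the number of triples in $L$ with any prescribed sum is at most
$$\ell^{1/2}\|\mathbb 1_L*\mathbb 1_L\|_2=\ell^2\Pr\{c_1+c_2+c_3\in L\mid L\}^{1/2}.$$
By $P_3$ and Jensen's inequality, the expected mass is at most $\xi(\varrho\ell)^{i-1}$.

Each bound is $O(\xi b_i)$. Summing over $v$ and the positions of the subtuple, and appending the other $j-i$ entries, proves (5).

*Step 3: Conditional mean.* Let $\Lambda_0$ be the part of $\Lambda$ with $z\in U_0$. For each $L$, it is constant on $\mathcal R$, and $|\Lambda_0|\le2^t\lambda$. Moreover, $P_4$ gives $\mathbb E_L|\nu-\Lambda_0|\le2^t\xi\lambda$.

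Let $J$ count the $z\notin U_0$ with $z\mathsf M\in\mathcal D$, so that $|\Lambda-\Lambda_0|\le\lambda J$. For vectors $z$ that are linearly independent modulo $U_0$, the rows $z\mathsf M$ are independent and uniform on cosets of size at least $2^{N-t}$. Counting one vector at a time, we obtain from $P_4$, for $1\le i\le2d$,
$$\mathbb E[J^i|\mathcal R]\le2^t\xi^2\,(2^t\xi^2+2^{t+i})^{i-1}=O(\xi^2).\tag{6}$$
For $j<d$, we have $|\Lambda^{d-j}-\Lambda_0^{d-j}|=O(\lambda^{d-j}J^d)$. By (4), (6), and Cauchy–Schwarz, replacing $\Lambda$ by $\Lambda_0$ changes $\mathbb E[F_d|\mathcal R]$ by $O(\xi b_d)$. Then (5) yields
$$\mathbb E[F_d|\mathcal R]=\mathbb E_L(\nu-\Lambda_0)^d+O(\xi b_d)=O(\xi b_d).\tag{7}$$

*Step 4: Conditional second moment.* Expand $\Lambda$ in the indicators $\mathbb 1[z\mathsf M=u]$ with $u\in\mathcal D$, and expand $Z_j$ over tuples. This gives $F_d=\sum_i\alpha_i\mathbb 1_{\mathcal R_i}$, with restrictions $\mathcal R_i$ of order at most $d$, and
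$$\sum_i|\alpha_i|\mathbb 1_{\mathcal R_i}\le\mathbb E_L\sum_{j=0}^d\binom dj\big(\lambda(2^t+J)\big)^{d-j}Z_j.$$
The right side has conditional mean $O(b_d)$, by (4) and (6) for $j<d$ and by (5) for $j=d$. Therefore,
$$\mathbb E[F_d^2|\mathcal R]=\sum_i\alpha_i\Pr\{\mathcal R_i|\mathcal R\}\,\mathbb E[F_d|\mathcal R\cap\mathcal R_i]=O(\xi b_d^2).$$
Here, we applied (7) to each nonempty $\mathcal R\cap\mathcal R_i$, which is a restriction of order at most $t+d$.

Now use (3) and Markov's inequality. For any fixed $\theta'>0$, $d_0\ge2$, and $k$, except with probability $O(\xi^k)$,
$$|F_d|\le\theta'b_d\quad\text{for }1\le d\le d_0.\tag{8}$$

*Step 5: Conclusion.* Let $\mathsf M$ be regular and satisfy (8). Binomial inversion gives $\mathbb E_LZ_j=\sum_d\binom jd\lambda^{j-d}F_d$, with $F_0=1$. Hence $|\mathbb E_LZ_j-\lambda^j|\le2^j\theta'b_j$ for $1\le j\le d_0$.

Fix $\lambda_0\ge1$. If $\lambda>\lambda_0$, Chebyshev's inequality gives
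$$1-f\le\frac{\mathbb E_L(Z_1-\lambda)^2}{\lambda^2}=\frac{F_2+F_1+\lambda}{\lambda^2}\le3\theta'+\frac1{\lambda_0}.$$
If $\lambda\le\lambda_0$, the Bonferroni inequalities give
$$|f-(1-e^{-\lambda})|\le\lambda\left(\theta'e^{2(1+\lambda_0)}+\frac{2\lambda_0^{d_0-1}}{d_0!}\right),$$
and $\lambda\le(1+\lambda_0)(1-e^{-\lambda})$. Choose first $\lambda_0$, then $d_0$, and then $\theta'$ as functions of $\theta$. The relative error is then at most $\theta$ in both cases. ∎

## Appendix B: Proofs of Theorems 1–4 and Corollary 1

For Theorems 1–3, we take $\mathcal C=\ker\mathsf M$ with $\mathsf M$ uniform, and we define $P_e$ by (2). The columns of $\mathsf M$ at the parity signs form an invertible matrix with probability above $1/4$. Conditioned on this event, $\mathcal C$ has the law of Section IV-A. All high-probability statements therefore carry over.

### A. Proof of Theorem 1

Choose $0<\delta<1/2$ with $h(\delta)+(m+1)\delta<r$. By the union bound, w.h.p. $\mathcal C$ has no nonzero word of weight below $\delta n$. We delete such words from all lists. Choose $\kappa>0$ with $3\kappa\le\delta\min_{x\ne x'}d_B(x,x')$, and put $k=\lceil\kappa n\rceil$ and $K=2^{(m+1)/\kappa}$.

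For ML decoding, the Bhattacharyya bound gives $\tau\le2^{-3\kappa n}$. Replace the list by the empty set whenever $K\lambda>1$, and apply Lemma 1 with $t=K$. Except with probability $K^{-k}\le2^{-(m+1)n}$,
$$P_e(\underline a)\le\Pr\{K\lambda>1\}+K\,\mathbb E\big[\lambda\mathbb 1[K\lambda\le1]\big]+K2^{k-3\kappa n}.$$
The first two terms equal ${\rm RCU}_K(\underline a)$. A union bound over at most $2^{mn}$ sequences proves the first part.

For the second part, typicality is preserved when a sign and its output are flipped together. By $\mathcal B$-typicality, every message therefore has an atypical output with probability at most $\varepsilon$.

Let the list consist of the $\underline c$ for which both $(\underline a,\underline Y)$ and $(\underline a+\underline c,\underline Y)$ are typical. Its size is at most $2^{n(H(X|Y)+2\varepsilon)}$. Membership implies
$$W^n(\underline Y|\underline a+\underline c)\ge2^{-4n\varepsilon}W^n(\underline Y|\underline a),$$
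so $\tau\le2^{2n\varepsilon-3\kappa n}$. If $2\varepsilon<\min\{\kappa,r-H(X|Y)\}$, then $K(\mu+2^k\tau)\to0$. Lemma 1 and the same union bound complete the proof. ∎

### B. Proof of Theorem 2

Whether $\underline c\in L(\underline a,\underline y)$ depends only on the joint type of the triple. We call the types for which this holds, with $\underline a\in\mathcal T$, *error types*. Their limit points lie in $\mathcal Q$.

*Upper bounds.* By type counting, w.h.p. every nonzero codeword has empirical entropy at least $n_2/n-n^{-1/2}$.

For an error type $Q$, let $P_Q(\underline a)$ be the probability that some codeword has joint type $Q$ with $(\underline a,\underline Y)$. The corresponding shell has probability $\doteq2^{-nD(Q)}$, and $\underline Y$ is conditionally uniform on it. On this shell, the list of words of joint type $Q$ has
$$\mu\doteq2^{n(H(C|A,Y)-r)},\qquad\tau\doteq2^{-nI(C;Y|A)}.$$
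The second relation holds because all words with the required type given $\underline a$ are equally likely to be listed.

Apply Lemma 1 with $k=\lceil\sqrt n\rceil$ and $t=2^{n^{2/3}}$. The failure probability is at most $2^{-n^{7/6}}$. Thus w.h.p., for all $\underline a$ and $Q$,
$$P_Q(\underline a)\le2^{-n(\min\{e_{\rm av}(Q),\,e_{\rm pair}(Q)\}-o(1))}.\tag{9}$$
Also, $\mathbb EP_Q(\underline a)\le2^{-n(e_{\rm av}(Q)-o(1))}$ by the union bound. By Markov's inequality, the averages of $P_Q$ over $\mathcal T$ obey bounds of the same form w.h.p. Summing over the polynomially many types, and using continuity and compactness, gives both upper bounds.

*An interior point.* Let $g(x,x')=\max_y\log(q(x',y)/q(x,y))$. Since no rows are proportional, $g(x,x')+g(x',x)>0$ for $x\ne x'$.

Draw $X'$ independently of $A\sim P$, with amplitude law $P$ and a uniform sign, and let $Y$ attain $g(A,X')$. By (1), the metric constraint is then strict. Slightly randomizing $Y$ gives a $Q^0\in\mathcal Q$ with full support, a strict metric constraint, and $H(C)\ge H(A)+1>r$.

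Take any $Q\in\mathcal Q$ with $H(C)\ge r$. Mixing it with a small amount of $Q^0$ gives full support, a strict metric constraint, and $H(C)>r$. By rounding, the mixture is a limit of error types $Q_n$. By continuity, it suffices to prove the lower bounds along such sequences.

*Lower bounds.* By pairwise independence, w.h.p. $\mathcal C$ contains at least half the expected number of words whose type is the $C$-marginal of $Q_n$. Take one of them, and choose $\underline a\in\mathcal T$ that has the prescribed joint type with it. The output completes the type $Q_n$ with probability $\doteq2^{-ne_{\rm pair}(Q_n)}$. This is a lower bound on $P_{\max}$.

Next, draw $(\underline a,\underline y)$ uniformly from its type class, and let $Z$ count the codewords that complete the type $Q_n$. On the event above, the mean of $Z$ is at least $\mu/2$. By pairwise independence and Markov's inequality, w.h.p. the mean of $Z^2$ is at most $n(\mu+\mu^2)$. Cauchy–Schwarz gives
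$$\Pr\{Z>0\}\ge\frac{\mu}{4n(1+\mu)}.$$
Hence $P_{\max}\ge P_{\rm av}\ge2^{-n(e_{\rm av}(Q_n)+o(1))}$. ∎

### C. Proof of Theorem 3

*Step 1: The dominant type.* Let $Q^*$ attain $E_{\rm av}$. Since $e_{\rm pair}(Q^*)\ge E_{\rm pair}>e_{\rm av}(Q^*)$, we have
$$H_{Q^*}(C|A)>r.\tag{10}$$
The constraint $H(C)\ge r$ is thus inactive. By convexity, $Q^*$ minimizes $e_{\rm av}$ over all of $\mathcal Q$.

By the minimax theorem, there is a $\rho\in[0,1]$ such that
$$\phi(Q)=D(Q)+\rho\big(r-H(C|A,Y)\big)$$
has minimum $E_{\rm av}$ on $\mathcal Q$. As $\phi\le e_{\rm av}$, every minimizer of $e_{\rm av}$ minimizes $\phi$. We have $\rho>0$, because $\min_{\mathcal Q}D=0<E_{\rm av}$.

Up to an affine term, $\phi=-(1-\rho)H(Y|A)-\rho H(C,Y|A)$, which is strictly convex on $\mathcal Q$. Hence $Q^*$ is the only minimizer of $e_{\rm av}$ on $\mathcal Q$. It has full support, since otherwise $\phi$ would have slope $-\infty$ in the direction of $Q^0$.

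The Lagrange conditions read
$$\rho\log Q^*(c|a,y)=\beta\log q(a+c,y)+\psi(a')+\chi(a,y),$$
where $\beta\ge0$ and $a'$ is the amplitude of $a+c$. If $\beta=0$, then $Q^*$ would minimize $\phi$ also without the metric constraint. But taking $Y\sim W(\cdot|A)$ and an independent $C$ uniform on $\{0,\sigma\}$ gives $\phi=\rho(r-1)\le0$. Thus $\beta>0$.

Since no rows of $q$ are proportional, we conclude that
$$Q^*(c+v|a,y)\not\equiv Q^*(c|a,y)\quad\text{as functions of }(c,y),\text{ for all }a\text{ and }v\ne0.\tag{11}$$

*Step 2: Localization.* Fix a small $\eta>0$, and discard from all lists the types at distance at least $\eta$ from $Q^*$. By (9), the entropy bound on codewords, the uniqueness of $Q^*$, and $E_{\rm pair}>E_{\rm av}$, there is a $\kappa>0$ such that w.h.p. every $P_e(\underline a)$ changes by at most $2^{-n(E_{\rm av}+\kappa)}$.

The same holds for $\pi_n$, because $1-e^{-\lambda}$ is subadditive and at most $\min\{1,\lambda\}$. Error types approaching $Q^*$ give $\pi_n\ge2^{-n(E_{\rm av}+o(1))}$. Both changes are therefore $o(\pi_n)$.

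*Step 3: The hypotheses of Lemma 2.* Fix $\underline a$ and a shell on which the reduced list $L$ is nonempty. Let $\underline Y$ be uniform on the shell. Then $L$ has constant size $\ell\ge2^{n(H_{Q^*}(C|A,Y)-O(\eta))}$.

Let $\Pr^*$ be the memoryless law that draws $Y_i$ from $Q^*(y|a_i)$ and then draws three independent words with letters from $Q^*(c|a_i,Y_i)$. Since $Q^*$ has full support, type counting bounds the true law of $(\underline Y,\underline c_1,\underline c_2,\underline c_3)$ by $2^{O(\eta)n}\Pr^*$. It thus suffices to obtain exponential bounds under $\Pr^*$ whose exponents stay bounded away from zero as $\eta\to0$.

- $P_1$: Words with the same type given $\underline a$ are equally likely to be listed, and these probabilities sum to at most $\ell$. Hence $\Pr\{\underline v\in L\}\le\ell\,2^{-n(H_{Q^*}(C|A)-O(\eta))}$. By (10), this is exponentially smaller than $\lambda$.

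- $P_2$: Let $\mathcal E$ contain the words of weight below $\delta n$, where $0<\delta<1/2$ and $h(\delta)+(m+1)\delta<\min\{r,H_{Q^*}(C|A,Y)\}$. Then $|\mathcal E|/\ell$ is exponentially small. If $\underline c_1$ and $\underline c_1+\underline v$ are both listed, their likelihoods under $\Pr^*$ agree within a factor $2^{O(\eta)n}$. For $\underline v\notin\mathcal E$, the Bhattacharyya bound and (11) bound the probability of this event by $2^{O(\eta)n}\zeta^{\delta n}$, where $\zeta<1$ depends only on $Q^*$.

- $P_3$: Under $\Pr^*$, the letters of $\underline c_1+\underline c_2+\underline c_3$ follow the threefold convolution of $Q^*(\cdot|a,y)$. The nontrivial Fourier coefficients of a distribution with full support lie in $(-1,1)$. Such a distribution therefore equals its threefold convolution only if it is uniform. By (11), some $Q^*(\cdot|a,y)$ is not uniform. For small $\eta$, Hoeffding's inequality shows that the sum is listed with exponentially small probability.

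- $P_4$: Choose $0<\Delta<m+1-r-H(A)$, and let $\mathcal D$ contain the words of empirical entropy at most $H(A)+\Delta$. Then $|\mathcal D|2^{n_2-N}$ is exponentially small.

  For $\underline u\notin\mathcal D$, take a maximal family of disjoint pairs $\{i,j\}$ with $a_i=a_j$ and $u_i\ne u_j$. Outside these pairs, $u_i$ is a function of $a_i$. Since the empirical entropy of $\underline u$ given $\underline a$ is at least $\Delta/2$ for large $n$, there are at least $\Delta'n$ pairs, with $\Delta'>0$ depending only on $\Delta$ and $m$.

  Call a pair *active* if $y_i=y_j$ and $(u_i+u_j)\cdot(c_i+c_j)=1$. Exchanging $c_i$ and $c_j$ in the first active pair is an involution that preserves the joint type and flips $\underline u\cdot\underline c$. Hence $|\hat L(\underline u)|/\ell$ is at most the fraction of listed words without an active pair. Under $\Pr^*$, the pairs are active independently, with probabilities bounded away from zero. The expected fraction is therefore exponentially small.

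*Step 4: Conclusion.* For small $\eta$ and large $n$, Lemma 2 applies with $\xi=2^{-\kappa'n}$. Here, $\kappa'>0$, $\mathcal E$, and $\mathcal D$ do not depend on $\underline a$ or on the shell. The matrix is regular w.h.p., since $|\mathcal E|2^{-n_2}+|\mathcal D|2^{n_2-N}\to0$.

Take $k>(m+1)/\kappa'$ and a union bound over all $\underline a$ and all shells. Then w.h.p. every conditional error probability is within a factor $1\pm\theta$ of the corresponding $1-e^{-\lambda}$. Averaging over the shells and using Step 2 proves the theorem, as $\theta$ is arbitrary. ∎

### D. Proof of Corollary 1

For $Q\in\mathcal Q$, the metric constraint and the log-sum inequality give
$$e_{\rm pair}(Q)=\mathbb E\log\frac{Q(Y|A,C)}{W(Y|A)}\ge\mathbb E\log\frac{Q(Y|A,C)}{\sqrt{W(Y|A)W(Y|X')}}\ge\mathbb E\,d_B(A,X').\tag{12}$$
Averaging the laws of $(A,C)$ and $(A',C)$ preserves $H(C)$ and $\mathbb E\,d_B$. For the averaged law, the choice $Q(y|a,c)\propto\sqrt{W(y|a)W(y|a+c)}$ gives equality in the metric constraint and in (12). Thus
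$$E_{\rm pair}=\min\{\mathbb E\,d_B(A,X'):\ A,A'\sim P,\ H(C)\ge r\},\tag{13}$$
which is positive and nondecreasing in $r$.

*First part.* Let $p(x|y)$ be the posterior of the input. If $Q\in\mathcal Q$ and $D(Q)=0$, then
$$H(C|A,Y)\le-\mathbb E\log p(X'|Y)\le-\mathbb E\log p\big((A,0)|Y\big)=H(X|Y).$$
Hence $E_{\rm av}>0$ for $r>H(X|Y)$.

Drawing $Y$ from $W(\cdot|A)$ and $X'$ from $p(\cdot|Y)$ gives a point of $\mathcal Q$ with $D=0$ and $H(C)>H(C|A,Y)=H(X|Y)$. The inequality is strict because the posterior depends on $y$. Therefore, $E_{\rm av}\le r-H(X|Y)<E_{\rm pair}$ when $r$ is slightly above $H(X|Y)$.

*Second part.* By (12), $e_{\rm av}\ge r+\mathbb E\,d_B-H(C|A)$, and the right side is convex. Move from a law attaining $E_{\rm av}$ toward the minimizer defining $r_0$ until $H(C)=r$. The resulting law satisfies
$$E_{\rm av}\ge\mathbb E\,d_B+I(A;C).$$
It remains to show that no minimizer in (13) has $C$ independent of $A$.

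At a minimizer, $C$ has full support. Otherwise, mix in an amount $t$ of $Q^0$ and a large constant multiple of $t$ of the law with $C=0$. This lowers $\mathbb E\,d_B$ and changes $H(C)$ by $\Omega(t\log(1/t))-O(t)$, which is positive for small $t$.

Under independence, both $C=0$ and $C=\sigma$ would thus occur with every amplitude. Move some mass of $C=\sigma$ to an amplitude with smaller $d_B(a,a+\sigma)$, and the same mass of $C=0$ in the opposite direction. This preserves the laws of $A$, $A'$, and $C$ and lowers $\mathbb E\,d_B$, a contradiction. ∎

### E. Proof of Theorem 4

*First part.* Let $\Omega$ be the set of all words with amplitudes in $\mathcal T$, and extend $\lambda$ to $\Omega$ by sign symmetry. For distinct $\underline x,\underline x'\in\Omega$, put
$$w(\underline x,\underline x')=\Pr\{q(\underline x',\underline Y)\ge q(\underline x,\underline Y),\ 2\lambda(\underline x,\underline Y)\le1\mid\underline x\},$$
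and let $w$ vanish on the diagonal. Permutations and sign flips preserve $w$ and act transitively on $\Omega$. All row and column sums of $w$ therefore equal $2^{n_2}\mu$, where $\mu=\mathbb E[\lambda\mathbb 1[2\lambda\le1]]$.

Let $\bar w(\underline x,\underline x')=w(\underline x,\underline x')+w(\underline x',\underline x)$. Choose a sign-code that minimizes the sum of $\bar w$ over its pairs of words. Fix one of its words $\underline x$. With $\underline x'$ ranging over the other words and $\underline e$ over the flips of parity signs,
$$\sum_{\underline x'}\bar w(\underline x,\underline x')\le2^{-n_2}\sum_{\underline x',\underline e}\bar w(\underline x+\underline e,\underline x')=2^{-n_2}\sum_{\underline x',\underline e}\bar w(\underline x,\underline x'+\underline e)\le2\mu.$$
These steps follow from minimality, invariance, and the fact that the words $\underline x'+\underline e$ are distinct. The error probability of $\underline x$ is thus at most $\Pr\{2\lambda>1\}+2\mu={\rm RCU}_2$.

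On $\Omega$, BMD orders the words in the same way as the probability distribution with letters $\tilde q(x|y)=p(s|y)\prod_jp(b_j|y)$. Hence $|L(\underline a,\underline y)|\le1/\tilde q(\underline a|\underline y)$. By the law of large numbers,
$$-\tfrac1n\log\tilde q(\underline a|\underline Y)\to H(X)-R_{\rm BMD}<r,$$
so ${\rm RCU}_2\to0$.

*Second part.* Let $x=(b_1,b_2,s)$. If $b_1=0$, the output is $x$. If $b_1=1$, the output is $(1,b_2+Z,s+b_2)$, where $Z$ is Bernoulli$(1/3)$. The rows are distinct, and (1) holds with the involution that flips the last coordinate. With $\alpha=2^{-20}$, take
$$P(1,1)=\alpha,\quad P(1,0)=3\alpha,\quad P(0,0)=P(0,1)=\tfrac12-2\alpha,\quad r=9\alpha.$$
Only two bits are ever uncertain, and only with probability $4\alpha$. Thus $H(X)-R_{\rm BMD}\le8\alpha<r$, which means that $H(A)+\gamma<R_{\rm BMD}$.

Given an output $(1,\cdot,t)$, the odds of the sign $t$ against the sign $t+1$ are at least $(3\alpha/3)/(2\alpha/3)>1$. Whenever the amplitude $(1,1)$ is sent, the sign metric therefore strictly prefers the wrong sign.

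Since $h(\alpha/2)>10\alpha$, for large $n$ there are more than $2^{n_2}$ sign patterns of weight $\lfloor nP_n(1,1)/2\rfloor$. In any linear sign-code, two of them have the same syndrome. Their sum $\underline c$ is a nonzero word of $\mathcal C$ that flips at most $nP_n(1,1)$ signs and no amplitude bits.

Choose $\underline a\in\mathcal T$ equal to $(1,1)$ on the support of $\underline c$. For any transmitted word $\underline x$ with these amplitudes, $\underline x+\underline c$ belongs to the sign-code and has a strictly larger metric with probability one. ∎
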